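# Approximate Random Purification of Stabilizer States Costs Only a Few Spare Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random purification turns $t$ copies of an unknown mixed state into $t$ copies of one random purification. Bansal, Caro and Mahajan showed that, for $t\ge4$, no channel does this exactly for mixed stabilizer states if the purification must itself be a stabilizer state.

We determine how robust this obstruction is. Consider $n$-qubit mixed stabilizer states of rank at most $2^r$ and $m$ purifying qubits, where $1\le r\le\min\{n,m\}$. For every $t\ge4$, the optimal worst-case infidelity is
$$\Theta\big(\min\{2^{t/2-m},\,2^{r-m},\,2^{2r-t}\}\big),$$
with absolute constants. Hence $r+\log_2(1/\epsilon)\pm O(1)$ purifying qubits are necessary and sufficient for infidelity $\epsilon$ at every number of copies. In the setting $r=m=n$ of the no-go theorem, the error is bounded below by a constant when $t=2n+O(1)$, and it decays exponentially in $|t-2n|$. We do not know how to implement the channel attaining these bounds efficiently. For $m\ge t$, we give a polynomial-size circuit with trace-distance error $O(2^{t-m})$.

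## 1 Introduction

The random purification channel of Tang, Wright and Zhandry [TWZ25], which has precursors in [SW22, CWZ24], reduces many tasks on mixed states to tasks on pure states. Examples are tomography [PSTW25] and cloning [FGSS26]. For a structured class of states, such a reduction is most useful if the purification keeps the structure. Walter and Witteveen [WW25] achieved this for states in the algebra generated by a group, including fermionic Gaussian states.

Stabilizer states behave differently. An early version of the work of Bansal, Caro and Mahajan [BCM26] used structured random purification to carry cloning lower bounds from mixed to pure states. The revised version withdraws that argument and proves a no-go theorem in its Appendix B: for $n\ge2$ and $t\ge4$, no channel exactly maps $t$ copies of every $n$-qubit mixed stabilizer state to $t$ copies of a random stabilizer purification.

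Reductions in learning and cloning tolerate small errors, however, and this theorem gives no bound on the error. If the error were always large, the reduction would be lost. If it were small, the reduction could be repaired. We therefore ask:

> *How accurately can a mixed stabilizer state be randomly purified within the class of stabilizer states?*

We answer this up to constant factors in infidelity, for all values of the parameters.

### 1.1 Framework

A *mixed stabilizer state* is the normalized projector onto a stabilizer code. Let $\mathrm{Mix}_{n,r}$ be the set of such states on an $n$-qubit register $A$ with rank at most $2^r$. Let $B$ be a register of $m\ge r$ qubits. For $\rho\in\mathrm{Mix}_{n,r}$, put
$$\Omega_\rho=\mathbb E_\psi\,|\psi\rangle\langle\psi|^{\otimes t},$$
where $\psi$ is uniform over the pure stabilizer states on $AB$ with marginal $\rho$. Equivalently, $\psi$ is a fixed stabilizer purification followed by a uniformly random Clifford unitary on $B$.

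**Definition 1 (Optimal purification error).** With $F$ the squared fidelity, let
$$\epsilon^\star(n,r,m,t)=\min_\Lambda\max_{\rho\in\mathrm{Mix}_{n,r}}\big[1-F(\Lambda(\rho^{\otimes t}),\Omega_\rho)\big],$$
where $\Lambda$ ranges over all channels. Define $\epsilon^\star_{\rm TD}$ in the same way with the trace distance.

Insisting on the uniform distribution loses nothing. Suppose a channel approximates some other mixture of $t$-fold stabilizer purifications, even one that depends arbitrarily on $\rho$. Following it with a Clifford twirl on $B$ approximates $\Omega_\rho$ at least as well. In this notation, the no-go theorem of [BCM26] says that $\epsilon^\star(n,n,n,t)>0$ for $n\ge 2$ and $t\ge4$.

### 1.2 Overview of the Main Results

**Theorem 1 (Optimal error).** *Let $t\ge4$ and $1\le r\le\min\{n,m\}$, and put*
$$\Delta=\min\{2^{t/2-m},\,2^{r-m},\,2^{2r-t}\}.$$
*There are absolute constants $c,C>0$ such that:*

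1. ***Upper bound:*** *$\epsilon^\star\le C\Delta$ and $\epsilon^\star_{\rm TD}\le C\min\{2^{t/2-m},\sqrt\Delta\}$. These bounds are attained by a channel that does not depend on $r$.*
2. ***Lower bound:*** *$\epsilon^\star\ge c\Delta$ and $\epsilon^\star_{\rm TD}\ge c\Delta$.*

| Copies ($t\ge4$) | Optimal infidelity | Special case $r=m=n$ |
|---|---|---|
| $t\le 2r$ | $\Theta(2^{t/2-m})$ | $\Theta(2^{-(2n-t)/2})$ |
| $2r\le t\le r+m$ | $\Theta(2^{r-m})$ | $\Theta(1)$ |
| $t\ge r+m$ | $\Theta(2^{2r-t})$ | $\Theta(2^{-(t-2n)})$ |

*Table 1: The three regimes. In the first row, the trace-distance error has the same order.*

The theorem has three consequences.

- **The no-go theorem is robust only in a window of bounded width.** For $r=m=n$ and $t=4$, the error is only $\Theta(2^{-n})$. At $t=2n$, the trace-distance error is at least $1/40$ for all $n\ge4$ (Proposition 1).
- **Spare qubits remove the window.** Maximizing over $t\geq 4$ gives $\sup_t\epsilon^\star=\Theta(2^{r-m})$. So each additional purifying qubit halves the worst-case infidelity, up to an overall constant. In particular, the reduction from mixed to pure stabilizer states holds approximately (Corollary 1).
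- **The order of the error does not depend on $n$.** This cannot be achieved by learning the state, since even pure stabilizer states need $n-O(1)$ copies to be learned [CCLW26].

With a larger purifying register, the task can also be solved efficiently.

**Theorem 2 (Efficient purification -- Informal).** *For $m\ge t\ge4$, a polynomial-size circuit purifies all mixed stabilizer states of rank at most $2^m$ with trace-distance error $O(2^{t-m})$.*

Section 3 proves point 1 of Theorem 1 and Theorem 2. Section 4 proves point 2 of Theorem 1.

### 1.3 Techniques

**Upper bound.** Tensor powers of stabilizer states are invariant under the stochastic orthogonal group $G$ of Gross, Nezami and Walter [GNW21]. Our channel follows the template of [TWZ25, WW25]. It measures an irreducible representation $\lambda$ of $G$, purifies the representation space, and prepares a state on the multiplicity space of $B$. In [WW25] that last state is maximally mixed. We choose it according to the *level* of $\lambda$, the least number of qubits on which $\lambda$ occurs.

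For an input of rank $2^\ell$, this choice is exact on the labels of level $\ell$, apart from an atypical set that we treat separately. Organizing representations by first occurrence is an idea from the finite-field theta correspondence [GH17, MG21, MG22]. We prove the few facts about it that we need.

The main work is to control the remaining labels. We bound the moment operator of random stabilizer states from below by a multiple of a projector, and we derive a recursion for the multiplicities. Together these bound the loss on each label by the eigenvalue of one central element of $\mathbb C[G]$, the sum of its transvections. That eigenvalue is handled by a second-moment computation, as is customary for the sum of transpositions in the symmetric group [DS81].

**Lower bound.** As in [BCM26], we use positivity of the channel and a Pauli-sum operator in the Clifford commutant. They use one such operator, acting on four copies. We use exponentially many, and build from them a test that never fires on purifications of the maximally mixed state.

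The test does fire on purifications of $\rho_P\propto I+P$, for a Pauli operator $P$, and it then identifies $P$ with constant probability. Since $\rho_P^{\otimes t}$ is dominated by $2^t$ times the maximally mixed state, no channel can reproduce both behaviours accurately.

### 1.4 Directions for Future Work

**Efficiency.** Theorem 2 needs more than $t$ purifying qubits to give a small error. It is open whether the parameters of Theorem 1 can be reached in polynomial time.

**Trace distance.** For $t>2r$, our trace-distance bounds differ by up to a square. We do not know whether the true order depends on $n$.

**Channels.** One may ask for a similar threshold when queries to a stabilizer channel are to be converted into queries to a random Clifford dilation.

## 2 Notation and Preliminaries

Throughout, $t\ge4$ and $m\ge1$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\overline{\mathrm{tr}}$ for the trace divided by the dimension.

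### 2.1 Fidelity

For $a,b\ge0$, let $\mathrm f(a,b)=\|\sqrt a\sqrt b\|_1$, so that $F=\mathrm f^2$. We use the following standard facts [Wat18].

- The function $\mathrm f$ is superadditive: $\mathrm f(a+a',b+b')\ge\mathrm f(a,b)+\mathrm f(a',b')$.
- If $b$ is supported on the range of a projector $E$, then $\mathrm f(a,b)=\mathrm f(EaE,b)$.
- On states, $\sqrt{1-\mathrm f}$ is a metric, and $(1-F)/2\le1-\mathrm f\le \mathrm d_{\rm TD}\le\sqrt{1-F}$.
- If two states both dominate $\Xi\ge0$, their trace distance is at most $1-\operatorname{tr}\Xi$.

By Uhlmann's theorem, two states $\sigma,\sigma'$ have purifications at distance at most $\sqrt{2(1-F)}$. Hence, for $0\le M\le I$,
$$\operatorname{tr}(M\sigma)\le2\operatorname{tr}(M\sigma')+4\big(1-F(\sigma,\sigma')\big).\tag{1}$$

### 2.2 Stabilizer States

A *Clifford isometry* appends qubits in the state $|0\rangle$ and applies a Clifford unitary. Every mixed stabilizer state of rank $2^\ell$ has the form $V(I/2^\ell)V^\dagger$ for a Clifford isometry $V$. Up to local Clifford unitaries, every bipartite pure stabilizer state is a product of Bell pairs and $|0\rangle$ states [FCY+04].

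Let $\mathcal H_k$ be the space of $t$ copies of $k$ qubits. Its basis vectors $|X\rangle$ are indexed by $X\in\mathbb F_2^{t\times k}$, with one row per copy. For a Pauli operator $P$ and $x\in\mathbb F_2^t$, write $P^x=P^{x_1}\otimes\dots\otimes P^{x_t}$.

There are $\kappa_k=2(4^k-1)$ Hermitian Pauli operators $P\ne\pm I$ on $k$ qubits, counted with signs. For these, put
$$\Pi_P=\Big(\frac{I+P}2\Big)^{\otimes t}=2^{-t}\sum_xP^x,\qquad S_k=\sum_P\Pi_P.$$
For $k\ge1$ we have $4^k\le\kappa_k\le2\cdot4^k$. The quantity $4^t\,\overline{\mathrm{tr}}(\Pi_P\Pi_{P'})$ equals $2^t$ if $P'=P$, equals $0$ if $P'=-P$, and equals $1$ otherwise. Therefore
$$\overline{\mathrm{tr}}\big[(2^tS_k/\kappa_k-I)^2\big]\le2^t/\kappa_k.\tag{2}$$

Let $\omega_N=\mathbb E\,|\psi\rangle\langle\psi|^{\otimes t}$ for a uniformly random $N$-qubit stabilizer state $\psi$. Take $N=\ell+m$ with $\ell\le m$. Let $\pi_j$ be the probability that the marginal on the first $\ell$ qubits has rank $2^{\ell-j}$. By Clifford invariance,
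$$\omega_{\ell+m}=\sum_{j=0}^\ell\pi_j\,\mathbb E_{\rho}\,\Omega_\rho,\tag{3}$$
where, in the $j$-th term, $\rho$ is uniform over the $\ell$-qubit mixed stabilizer states of rank $2^{\ell-j}$. The next lemma is proved in Appendix A.

**Lemma 1.** *We have $1-\pi_0\le\sum_j\pi_j(2^j-1)\le2^{\ell-m}$ and $\pi_0\ge1/4$.*

### 2.3 The Stochastic Orthogonal Group

Let $|x|$ denote Hamming weight, and let
$$G=\{g\in\mathrm{GL}_t(\mathbb F_2):|gx|\equiv|x|\bmod4\text{ for all }x\}.$$
Any linear map that preserves weights modulo 4 preserves the dot product. It is therefore invertible and fixes the all-ones vector $\mathbf 1$. The group $G$ acts on $\mathcal H_k$ by $R_k(g)|X\rangle=|gX\rangle$.

Let $\Sigma$ be the set of $t$-dimensional subspaces $T\le\mathbb F_2^t\oplus\mathbb F_2^t$ that contain $(\mathbf1,\mathbf1)$ and satisfy $|x|\equiv|y|\bmod4$ for all $(x,y)\in T$. Put $R_k(T)=\big(\sum_{(x,y)\in T}|x\rangle\langle y|\big)^{\otimes k}$, with one factor for each column.

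**Fact 1 ([GNW21, Section 4 and Theorem 5.3]).** *Each $R_k(g)$ commutes with $C^{\otimes t}$ for every Clifford unitary $C$. Moreover, for all $N\ge1$,*
$$\omega_N=\gamma_N2^{-Nt}\sum_{T\in\Sigma}R_N(T),\qquad\gamma_N=\prod_{i=0}^{t-2}(1+2^{i-N})^{-1}.$$

The numbers $\gamma_N$ increase with $N$, and $1-2^{t-N}\le\gamma_N\le1$. By Fact 1, $V^{\otimes t}$ intertwines the $G$-actions for every Clifford isometry $V$. In particular, $t$-th tensor powers of stabilizer states are $G$-invariant.

Decompose
$$\mathcal H_k=\bigoplus_\lambda\mathcal V_\lambda\otimes M^k_\lambda,$$
where $\mathcal V_\lambda$ runs over the irreducible representations of $G$. Write $d_\lambda=\dim\mathcal V_\lambda$ and $\mu^k_\lambda=\dim M_\lambda^k$, and let $e_\lambda$ be the isotypic projector. The label distribution of the maximally mixed state is
$$p^k_\lambda=d_\lambda\mu_\lambda^k/2^{kt}.$$
The multiplicity $\mu_\lambda^k$ is nondecreasing in $k$. The *level* $\mathrm{lev}(\lambda)$ is the least $k$ with $\mu^k_\lambda>0$.

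For the purifying register, we write instead $\mathcal H_m=\bigoplus_\lambda\mathcal V^*_\lambda\otimes N_\lambda$. Since $R_m$ is real, $\dim N_\lambda=\mu^m_\lambda$. Let $\Phi_\lambda$ be the invariant maximally entangled state on $\mathcal V_\lambda\otimes\mathcal V^*_\lambda$. The invariant subspace of $\mathcal H_k\otimes\mathcal H_m$ is the direct sum of the supports of $\Phi_\lambda\otimes I_{M^k_\lambda}\otimes I_{N_\lambda}$. On a bipartite space, $e_\lambda$ always acts on the first factor.

## 3 Purification Channels

**Theorem 3 (Formal Statement of Theorem 1, Point 1).** *For all $n$, $m\geq1$ and $t\ge4$, there is a channel $\Lambda$ with the following property. For every $n$-qubit mixed stabilizer state $\rho$ of rank $2^\ell\le2^m$,*
$$1-F(\Lambda(\rho^{\otimes t}),\Omega_\rho)\lesssim\min\{2^{2\ell-t},2^{\ell-m}\},\qquad \mathrm d_{\rm TD}(\Lambda(\rho^{\otimes t}),\Omega_\rho)\lesssim2^{t/2-m}.$$

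Point 1 of Theorem 1 follows from this and the inequalities between fidelity and trace distance. We write $\Omega_\ell$ for the target $\Omega_\rho$ when $\rho$ is the maximally mixed state on $\ell$ qubits.

### 3.1 Moments and Levels

Put $\Theta_N=2^{-Nt}\sum_{g\in G}R_N(g)$. This is $|G|2^{-Nt}$ times the projector onto the invariant subspace. Each $R_N(g)$ is a permutation matrix, so $\operatorname{tr}\Theta_N\ge1$.

**Lemma 2.** *For all $N\ge1$, we have $\omega_N\ge\gamma_N\Theta_N$.*

*Proof.* Let $W_N=\sum_TR_N(T)$, which is positive semidefinite by Fact 1. Let $J$ project onto the span of the $|Y\rangle$ with $\operatorname{rank}Y=t$.

Suppose that $R_N(T)|Y\rangle\ne0$ for such a $Y$. Then $T$ projects onto all of its second summand. So $T$ is the graph of a linear map preserving weights modulo 4, that is, of an element of $G$. Conversely, the graph of every $g\in G$ lies in $\Sigma$. Hence
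$$W_NJ=\sum_gR_N(g)J.$$
The right side is Hermitian, so $W_N$ commutes with $J$. Thus $W_N\ge\sum_gR_N(g)J$.

Apply this inequality with $N+N'$ columns, and take the expectation of the last $N'$ columns in the state $|+\rangle^{\otimes tN'}$. Each $T$ has $2^t$ elements, so the left side becomes $W_N$. A random $t\times N'$ matrix has rank $t$ with probability tending to $1$. So the right side tends to $\sum_gR_N(g)$ as $N'\to\infty$. ∎

In particular, stabilizer tensor powers span the invariant subspace. This consequence is known [NRS01, GNW21].

**Lemma 3.** *Let $0\le\ell\le m$.*

1. *Under $p^\ell$, the probability that $\mathrm{lev}(\lambda)<\ell$ is at most $2^{2\ell+1-t}$.*
2. *There are states $\hat\sigma_\lambda$ on $N_\lambda$ such that, for all labels $\lambda,\lambda'$ of level $\ell$,*
$$e_\lambda\Omega_\ell e_{\lambda'}=\delta_{\lambda\lambda'}\,p^\ell_\lambda\,\Phi_\lambda\otimes\frac{I}{\mu^\ell_\lambda}\otimes\hat\sigma_\lambda.$$

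*Proof.* The case $\ell=0$ is immediate, so let $\ell\ge1$. Identify operators on $\mathcal H_\ell$ with vectors in $\mathcal H_{2\ell}$. The commutant of $R_\ell(G)$ then becomes the invariant subspace.

By Lemma 2 and the normal form of bipartite stabilizer states, this commutant is spanned by the operators $(VW^\dagger)^{\otimes t}$. Here $V$ and $W$ are Clifford isometries from $j$ to $\ell$ qubits, for some $j\le\ell$. If $j=\ell$, the operator is a Clifford tensor power. If $j<\ell$, it factors through $\mathcal H_j$, and its range lies in the range of some $\Pi_P$.

For point 1, let $\mathcal S$ be the span of the ranges of all $\Pi_P$. It is invariant under $G$ and, by the above description, under the commutant. So it is a sum of isotypic components. It contains a copy of $\mathcal H_{\ell-1}$, and hence every isotypic component of level less than $\ell$. Finally, $\dim\mathcal S\le\kappa_\ell2^{(\ell-1)t}$.

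For point 2, let $e$ be the sum of the $e_\lambda$ of level $\ell$. It annihilates the spanning operators with $j<\ell$. So the operators $eC^{\otimes t}$, with $C$ Clifford, span the algebra
$$\bigoplus_{\mathrm{lev}(\lambda)=\ell}I_{\mathcal V_\lambda}\otimes\operatorname{End}(M^\ell_\lambda).$$
A Clifford unitary on $A$ permutes the stabilizer purifications of $I/2^\ell$. Hence $e\Omega_\ell e$ commutes with this algebra. It is also supported on the invariant subspace, which forces the stated form. The weights are fixed by the marginal on $A$. ∎

Point 2, applied with $\ell=\mathrm{lev}(\lambda)$, defines $\hat\sigma_\lambda$ for every label of level at most $m$. Put
$$\theta_\lambda=\frac{|G|\,\mu^m_\lambda}{d_\lambda2^{mt}}.$$
For labels of level at most $\ell$, let $u_\lambda=\Phi_\lambda\otimes I/\mu^\ell_\lambda\otimes I/\mu^m_\lambda$. Then
$$\Theta_{\ell+m}=\sum_{\mathrm{lev}(\lambda)\le\ell} p^\ell_\lambda\theta_\lambda u_\lambda.\tag{4}$$
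If $\mathrm{lev}(\lambda)=\ell$, then $e_\lambda$ annihilates the terms with $j\ge1$ in (3). So $e_\lambda\Omega_\ell e_\lambda\ge e_\lambda\omega_{\ell+m}e_\lambda$. Lemma 2 and (4) now give
$$\hat\sigma_\lambda\ge\gamma_{\mathrm{lev}(\lambda)+m}\,\theta_\lambda\,I/\mu^m_\lambda.\tag{5}$$

### 3.2 The Sum of Transvections

For $|x|\equiv2\bmod4$, the map $g_x(y)=y+(x\cdot y)x$ is an involution in $G$. The number of such $x$ is
$$\nu=2^{t-2}-2^{t/2-1}\cos(\pi t/4)\in[2^{t-3},2^{t-1}].$$
Since $hg_xh^{-1}=g_{hx}$ for $h\in G$, the sum $\mathcal Z=\sum_xg_x$ is central in $\mathbb C[G]$. It acts on $\mathcal V_\lambda$ as a real scalar $\zeta_\lambda$.

**Lemma 4.**

1. *Under $p^\ell$, the variable $\zeta_\lambda$ has mean $\nu2^{-\ell}$ and variance at most $\nu$.*
2. *Every label satisfies $\theta_\lambda\ge1-2^{-m}|\zeta_\lambda|-2^{t-2m}$.*

*Proof.* Counting fixed points gives
$$\overline{\mathrm{tr}}\,R_\ell(g)=2^{-\ell\operatorname{rank}(g-1)}.\tag{6}$$
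The rank is $1$ for $g=g_x$, and it is $2$ for $g=g_xg_{x'}$ with $x\ne x'$. So the first two moments of $\zeta_\lambda$ are $\nu2^{-\ell}$ and $\nu+\nu(\nu-1)4^{-\ell}$. This proves point 1.

For point 2, we use the Pauli sums familiar from [ZKGG16, GNW21, BEL+25]. For $x$ of even weight, let $o_x=\frac12(I+\mathsf X^x+\mathsf Y^x+\mathsf Z^x)$, acting on $t$ qubits. Then
$$o_x|y\rangle=\frac{1+(-1)^{x\cdot y}}2\,|y\rangle+\frac{1+i^{|x|}(-1)^{x\cdot y}}2\,|y+x\rangle.$$
If $|x|\equiv2\bmod4$, this says that $o_x=R_1(g_x)$. If $|x|\equiv0\bmod4$, then $o_x=\frac12(I+\mathsf X^x)(I+\mathsf Z^x)\ge0$. In particular, $o_0=2I$.

Now $\Pi_P+\Pi_{-P}=2^{1-t}\sum_{|x|\text{ even}}P^x$, and for $P=I$ the right side equals $I$. Summing over all unsigned $k$-qubit Paulis gives
$$S_k+I=2^{1-t+k}\sum_{|x|\text{ even}}o_x^{\otimes k}\ \ge\ 2^{1-t+k}\big(2^kI+R_k(\mathcal Z)\big).$$
Take the trace against $e_\lambda$. The range of each $\Pi_P$ is a copy of $\mathcal H_{k-1}$, so $\operatorname{tr}(e_\lambda S_k)=\kappa_kd_\lambda\mu_\lambda^{k-1}$. Using $\kappa_k\le2\cdot4^k$, we obtain
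$$2^t\mu^{k-1}_\lambda\ge(1-a_k)\,\mu^k_\lambda,\qquad a_k=2^{-k}|\zeta_\lambda|+2^{t-1-2k}.$$
Thus $\theta^{(k)}=|G|\mu_\lambda^k/(d_\lambda2^{kt})$ satisfies $\theta^{(k-1)}\ge(1-a_k)\theta^{(k)}$. By (6) and character orthogonality, $\theta^{(k)}\to1$ as $k\to\infty$.

If $\sum_{k>m}a_k<1$, iterating gives
$$\theta_\lambda=\theta^{(m)}\ge\prod_{k>m}(1-a_k)\ge1-\sum_{k>m}a_k.$$
Otherwise the last bound on $\theta_\lambda$ is trivial. Finally, $\sum_{k>m}a_k\le2^{-m}|\zeta_\lambda|+2^{t-2m}$. ∎

### 3.3 The Channel

Call a label of level at most $m$ *typical* if $\zeta_\lambda\ge\frac12\nu2^{-\mathrm{lev}(\lambda)}$. A typical label satisfies
$$2^{t-\mathrm{lev}(\lambda)}\le16\,\zeta_\lambda.\tag{7}$$

> **Algorithm 1: The channel $\Lambda$**
>
> **Input:** A state on $\mathcal H_n$. **Output:** A state on $\mathcal H_n\otimes\mathcal H_m$.
>
> 1. Measure $\{e_\lambda\}$. If $\mathrm{lev}(\lambda)>m$, output an arbitrary fixed state and stop.
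> 2. Keep the factor $M^n_\lambda$ and discard $\mathcal V_\lambda$.
> 3. Prepare $\Phi_\lambda$ on $\mathcal V_\lambda\otimes\mathcal V_\lambda^*$.
> 4. Prepare $\sigma_\lambda$ on $N_\lambda$, where $\sigma_\lambda=\hat\sigma_\lambda$ if $\lambda$ is typical, and $\sigma_\lambda=I/\mu^m_\lambda$ otherwise.

Call a family of channels, one for each $n$, *covariant* if it commutes with $V^{\otimes t}$ for every Clifford isometry $V$ from $\ell\le m$ qubits. Algorithm 1 is covariant, because $V^{\otimes t}$ acts only on multiplicity spaces. The targets $\Omega_\rho$ transform in the same way. For a covariant family, the error on any state of rank $2^\ell$ therefore equals the error between $\Omega_\ell$ and
$$\tau_\ell:=\Lambda\big((I/2^\ell)^{\otimes t}\big).$$
It is easier to compare $\tau_\ell$ with $\omega_{\ell+m}$ than with $\Omega_\ell$. The next lemma, proved in Appendix A, shows that this suffices.

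**Lemma 5.** *Suppose a covariant family satisfies $\|\omega_{\ell+m}-\tau_\ell\|_1\le\eta$ for all $0\le\ell\le m$. Then $\|\Omega_\ell-\tau_\ell\|_1\le16(\eta+2^{t/2-m})$ for all $0\le\ell\le m$.*

*Proof of Theorem 3.* Fix $\ell\le m$. Abbreviate $\tau=\tau_\ell$, $\Omega=\Omega_\ell$, $\omega=\omega_{\ell+m}$, $\Theta=\Theta_{\ell+m}$, $\gamma=\gamma_{\ell+m}$ and $p=p^\ell$. Only labels of level at most $\ell$ occur, and
$$\tau=\sum_\lambda p_\lambda\,\Phi_\lambda\otimes I/\mu^\ell_\lambda\otimes\sigma_\lambda.$$

**Good labels.** Call $\lambda$ *good* if it is typical and has level $\ell$, and *bad* otherwise. Let $E$ be the sum of the good $e_\lambda$, let $E^\perp=I-E$, and let $\delta$ be the probability of a bad label. By Lemma 3, Lemma 4 and Chebyshev's inequality,
$$\delta\le2^{2\ell+1-t}+4^{\ell+1}/\nu\le34\cdot2^{2\ell-t}.\tag{8}$$
The operators $\tau$ and $\Theta$ commute with $E$. By Lemma 3 and (3),
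$$E\Omega E=E\tau E,\qquad E\omega E=\pi_0\,E\tau E.\tag{9}$$
Hence $\mathrm f(\Omega,\tau)\ge\mathrm f(\Omega,E\tau E)=1-\delta$. This proves $1-F(\Omega,\tau)\lesssim2^{2\ell-t}$.

**A common part of $\tau$ and $\omega$.** Put
$$b_\lambda=\begin{cases}\gamma_{\mathrm{lev}(\lambda)+m}\,\theta_\lambda&\text{if $\lambda$ is typical},\\ \min\{1,\gamma\theta_\lambda\}&\text{otherwise.}\end{cases}$$
By (5), $\sigma_\lambda\ge b_\lambda I/\mu^m_\lambda$ in both cases. Also $b_\lambda\le\gamma\theta_\lambda$, since $\gamma_N$ is increasing. For a set $\mathcal B$ of labels, let $\Xi_{\mathcal B}=\sum_{\lambda\in\mathcal B}p_\lambda b_\lambda u_\lambda$. By (4) and Lemma 2,
$$\Xi_{\mathcal B}\le\tau,\qquad\Xi_{\mathcal B}\le\gamma\Theta\le\omega.\tag{10}$$

We estimate how much of the weight of $\mathcal B$ this misses. For $\gamma'\in[0,1]$, we have $1-\gamma'\theta_\lambda\le(1-\gamma')+\max\{0,1-\theta_\lambda\}$. Using $1-\gamma_N\le2^{t-N}$, (7), Lemma 4 and $\ell\le m$, we get
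$$1-b_\lambda\le2^{-m}\big(17|\zeta_\lambda|+2^{t-\ell+1}\big).$$
Let $\beta=p(\mathcal B)$. By Lemma 4 and Cauchy–Schwarz, $\sum_{\lambda\in\mathcal B}p_\lambda|\zeta_\lambda|\le\beta\nu2^{-\ell}+\sqrt{\beta\nu}$. Therefore
$$\beta-\operatorname{tr}\Xi_{\mathcal B}\lesssim2^{-m}\big(\beta\,2^{t-\ell}+\sqrt\beta\,2^{t/2}\big).\tag{11}$$
Write $\Xi$ for $\Xi_{\mathcal B}$ when $\mathcal B$ is the set of bad labels. Then (8) and (11) give
$$\xi:=\delta-\operatorname{tr}\Xi\lesssim2^{\ell-m}.\tag{12}$$

**The bound $2^{\ell-m}$.** We have $\tau\ge\Xi+E\tau E$ and $\omega\ge\Xi$. By superadditivity and (9),
$$\mathrm f(\omega,\tau)\ge\operatorname{tr}\Xi+\mathrm f(\omega-\Xi,E\tau E)=\delta-\xi+\sqrt{\pi_0}\,(1-\delta)\ge1-\xi-(1-\pi_0).$$
Moreover, $\omega\ge\pi_0\Omega$ gives $\mathrm f(\omega,\Omega)\ge\sqrt{\pi_0}$. Lemma 1, (12) and the triangle inequality for $\sqrt{1-\mathrm f}$ now yield $1-F(\Omega,\tau)\lesssim2^{\ell-m}$.

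**The trace-distance bound.** By Lemma 5, it suffices to show $\|\omega-\tau\|_1\lesssim2^{t/2-m}$. If $\ell\ge t/2$, this follows from (10) and (11), with $\mathcal B$ the set of all labels.

Suppose that $\ell<t/2$, and split $\omega-\tau$ into blocks according to $E$. By (9), $\|E(\omega-\tau)E\|_1\le1-\pi_0$. The operators $E^\perp\tau E^\perp-\Xi$ and $E^\perp\omega E^\perp-\Xi$ are positive semidefinite. Their traces are $\xi$ and $\xi+(1-\pi_0)(1-\delta)$. So both diagonal blocks have trace norm $\lesssim2^{\ell-m}\le2^{t/2-m}$.

The off-diagonal block equals $E\Upsilon E^\perp$, where $\Upsilon=\omega-\gamma\Theta\ge0$. Since $\operatorname{tr}\Theta\ge1$, we have $\operatorname{tr}\Upsilon\le1-\gamma\le2^{t-\ell-m}$. By (10),
$$\operatorname{tr}(E^\perp\Upsilon)\le\operatorname{tr}(E^\perp\omega E^\perp-\Xi)\lesssim2^{\ell-m}.$$
Cauchy–Schwarz gives
$$\|E\Upsilon E^\perp\|_1\le\sqrt{\operatorname{tr}\Upsilon\cdot\operatorname{tr}(E^\perp\Upsilon)}\lesssim2^{t/2-m}.\qquad∎$$

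The channel gives the following reductions from mixed to pure stabilizer states.

**Corollary 1.** *Let $t\ge4$ and $1\le r\le\min\{n,m\}$.*

1. *Suppose an algorithm, given $t$ copies of any pure stabilizer state on $AB$, answers a question about its marginal on $A$ with failure probability at most $\delta$. Then $t$ copies of $\rho\in\mathrm{Mix}_{n,r}$ suffice to answer that question with failure probability at most $2\delta+O(\Delta)$.*
2. *Suppose pure $(n+m)$-qubit stabilizer states can be cloned from $t$ to $t'$ copies with trace-distance error $\epsilon$. Then $\mathrm{Mix}_{n,r}$ can be cloned from $t$ to $t'$ copies with error $\epsilon+O(\sqrt\Delta)$.*

*Proof.* Apply $\Lambda$ first. For point 1, run the algorithm and apply (1) to its failure event. For point 2, run the cloner and discard all copies of $B$. ∎

### 3.4 An Efficient Channel

**Theorem 4 (Formal Statement of Theorem 2).** *Let $m\ge t\ge4$ and $\eta\in(0,1)$. A circuit of size $\mathrm{poly}(n,m,t,\log(1/\eta))$ maps $\rho^{\otimes t}$ to within trace distance $O(2^{t-m})+\eta$ of $\Omega_\rho$, for every $n$-qubit mixed stabilizer state $\rho$ of rank at most $2^m$.*

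*Proof.* Choose $Y\in\mathbb F_2^{t\times m}$ uniformly among the matrices of rank $t$, and apply
$$|X\rangle\mapsto|G|^{-1/2}\sum_{g\in G}|gX\rangle|gY\rangle.\tag{13}$$
This is an isometry because the $gY$ are distinct. The resulting family of channels is covariant.

Let $J$ project onto the rank-$t$ matrices on $B$, and let $\phi=\overline{\mathrm{tr}}\,J\ge1-2^{t-m}$. Then $\tau_\ell=\Theta_{\ell+m}J/\phi$. By Lemma 2, both $\tau_\ell$ and $\omega_{\ell+m}$ dominate $\gamma_{\ell+m}\Theta_{\ell+m}J$. This operator has trace $\gamma_{\ell+m}\phi\ge1-2^{t-m+1}$. Lemma 5 now gives the error bound.

For the implementation we use [CCLW26, Lemma 3]. For $k\le t-1$, it prepares, to precision $\eta$ and in size $\mathrm{poly}(t,\log(1/\eta))$, the uniform superposition over any nonempty set of the following form: all $X\in\mathbb F_2^{t\times k}$ with $\operatorname{rank}[X|\mathbf1]=k+1$, prescribed column weights modulo 4, and prescribed dot products between columns.

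Take $k=t-1$, and prescribe the data of the matrix $X_0$ whose columns are the first $t-1$ standard basis vectors. The set is then exactly $\{gX_0:g\in G\}$, and $g=[X|\mathbf1][X_0|\mathbf1]^{-1}$. Reversible linear algebra thus prepares $|G|^{-1/2}\sum_g|g\rangle$. To obtain (13), multiply the input matrix by $g$ in place, compute $gY$, and erase $g$ using a right inverse of $Y$. ∎

## 4 Lower Bounds

### 4.1 A Lower Bound for All Parameters

**Theorem 5 (Formal Statement of Theorem 1, Point 2).** *Let $t\ge4$, $1\le k\le m$ and $2k\le t$. Let $\rho_0=I/2^k$ and $\rho_P=(I+P)/2^k$, where $P\neq\pm I$ ranges over the Hermitian $k$-qubit Pauli operators. If a channel $\Lambda$ has infidelity at most $\epsilon$ on all these states, then*
$$\epsilon\gtrsim\min\{2^{k-m},2^{2k-t}\}.$$

To deduce point 2 of Theorem 1, take $k=\min\{r,\lfloor t/2\rfloor\}$. A channel for $\mathrm{Mix}_{n,r}$ gives one for the states above: pad the input with $|0\rangle$ qubits and discard them from the output. For this $k$, the minimum in Theorem 5 is at least $\Delta/2$. The trace-distance bound follows from $\mathrm d_{\rm TD}\ge(1-F)/2$.

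We first construct the test. Let $A$ have $k$ qubits, and put $h=2^{-k-m}$. Call $v\in\mathbb F_2^t$ *doubly even* if $|v|\equiv0\bmod4$. The number of nonzero doubly even vectors is
$$2^{t-2}+2^{t/2-1}\cos(\pi t/4)-1\ge2^{t-4}.\tag{14}$$
For such a $v$, the map $W\mapsto W^v$ is a representation of the Pauli group modulo phases. Let $Q^B_v$ and $Q^{AB}_v$ be the averages of $W^v$ over the Paulis on $B$ and on $AB$, respectively. They are projectors, and $Q^{AB}_v\le Q^B_v$.

Fix a set $\mathcal C$ of $s\ge1$ nonzero doubly even vectors, and put
$$D_v=Q_v^B-Q_v^{AB},\qquad D=\sum_{v\in\mathcal C}D_v,\qquad q=sh.$$
Each $D_v$ is a projector, so $D\ge0$. Below, $S=S_k$ and $\Pi_P$ act on $A$. For a pure stabilizer state $\psi$ on $AB$, write $|\Psi\rangle=|\psi\rangle^{\otimes t}$ and $\langle O\rangle=\langle\Psi|O|\Psi\rangle$.

**Lemma 6.** *If $\psi$ purifies $\rho_0$, then $D|\Psi\rangle=0$. If $\psi$ purifies $\rho_P$, then*
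$$\langle D\rangle=q,\qquad\langle D^2\rangle\le q+q^2,\qquad\|\Pi_PD\Psi\|^2\ge q/2.$$
*If in addition $q\le1$ and $2k\le t$, then $\langle D^3\rangle\le400q$ and $\langle DSD\rangle\le400q$.*

*Proof.* Let $\bar W$ be the class of a Pauli operator $W$ modulo phases and the stabilizer group of $\psi$. These classes form an $\mathbb F_2$-vector space. Evaluating copy by copy,
$$|\langle W_1^{x_1}\cdots W_j^{x_j}\rangle|=\begin{cases}1&\text{if }\sum_i\bar W_i\otimes x_i=0,\\0&\text{otherwise.}\end{cases}\tag{15}$$
If $\bar W=0$ and $v$ is doubly even, then $W^v|\Psi\rangle=|\Psi\rangle$.

Suppose $\psi$ has Schmidt rank $2^\ell$. Its stabilizer group has $2^{k+m}$ elements, of which $2^{m-\ell}$ are supported on $B$. Hence $\langle Q^{AB}_v\rangle=h$ and $\langle Q^B_v\rangle=2^{-m-\ell}$. For $\ell=k$ this gives $\langle D_v\rangle=0$, which proves the first claim.

From now on $\ell=k-1$, so that $\langle Q^B_v\rangle=2h$ and $\langle D_v\rangle=h$.

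*Second moments.* Distinct $u,v\in\mathcal C$ are linearly independent. By (15), $\langle Q_uQ_v\rangle=\langle Q_u\rangle\langle Q_v\rangle$ for any choice of superscripts. Therefore $\langle D\rangle=q$ and $\langle D^2\rangle=q+s(s-1)h^2\le q+q^2$.

The vector $|\varphi\rangle=\sum_vQ^B_v|\Psi\rangle$ lies in the range of $\Pi_P$. With $y=q+2s(s-1)h^2$, the same factorization gives
$$\langle\varphi|D|\Psi\rangle=y,\qquad\|\varphi\|^2=2y.$$
By Cauchy–Schwarz, $\|\Pi_PD\Psi\|^2\ge y/2\ge q/2$.

*Third moment.* If $W$ is a uniform Pauli on $B$ or on $AB$, then $\bar W$ is uniform on a subspace. It takes each value with probability at most $2h$.

Consider a product $Q_{v_1}\cdots Q_{v_j}$, and choose a maximal linearly independent subfamily of the $v_i$. Once the other Paulis are fixed, the equation in (15) determines the classes $\bar W_i$ in this subfamily. So the expectation of the product has modulus at most $(2h)^{\operatorname{rank}(v_1,\dots,v_j)}$.

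The numbers of triples in $\mathcal C^3$ of ranks 1, 2 and 3 are at most $s$, $9s^2$ and $s^3$. Each product $D_uD_vD_w$ expands into eight terms. Hence
$$\langle D^3\rangle\le8(2q+36q^2+8q^3)\le400q.$$

*The term with $S$.* Since $\Pi_P+\Pi_{-P}\le I$, the summands $\pm P$ contribute at most $\langle D^2\rangle\le2q$ to $\langle DSD\rangle$. Every other summand $P'$ has $\bar P'\ne0$.

Expand $\Pi_{P'}=2^{-t}\sum_x(P')^x$. The equation $\bar W_1\otimes u+\bar P'\otimes x+\bar W_2\otimes v=0$ forces $x\in\operatorname{span}(u,v)$, which leaves at most four values of $x$. For each of them, the equation holds with probability at most $(2h)^{\operatorname{rank}(u,v)}$. Thus
$$|\langle D_u\Pi_{P'}D_v\rangle|\le16\cdot2^{-t}(2h)^{\operatorname{rank}(u,v)}.$$
Sum over $u$, $v$ and $P'$, and use $\kappa_k\le2\cdot2^t$. This gives $\langle DSD\rangle\le2q+32(2q+4q^2)\le400q$. ∎

*Proof of Theorem 5.* Take $s=\min\{2^{t-4},2^{k+m}\}$, which (14) allows. Then $q=\min\{2^{t-4-k-m},1\}$.

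We truncate $D$ and $S$ to obtain a measurement. Let $L=10^5$, let $\tilde D=\min\{D,L\}$ in the sense of functional calculus, and let $J_S$ be the spectral projector of $S$ onto $[0,L]$. Define
$$M_P=L^{-3}\,\tilde DJ_S\Pi_PJ_S\tilde D\ge0.$$
Let $\Gamma$ be the projector onto the range of $D$. Then
$$\sum_PM_P=L^{-3}\tilde DJ_SSJ_S\tilde D\le L^{-2}\tilde D^2\le\Gamma.\tag{16}$$

Let $\psi$ be a stabilizer purification of $\rho_P$. By Lemma 6,
$$\|(D-\tilde D)\Psi\|^2\le\frac{\langle D^3\rangle}L\le\frac{400q}L,\qquad\|(I-J_S)D\Psi\|^2\le\frac{\langle DSD\rangle}L\le\frac{400q}L.$$
By the triangle inequality,
$$\|\Pi_PJ_S\tilde D\Psi\|\ge\sqrt{q/2}-2\sqrt{400q/L}\ge\sqrt q/2.$$
Hence $\operatorname{tr}(M_P\Omega_{\rho_P})\ge q/(4L^3)$. On the other hand, Lemma 6 gives $\operatorname{tr}(\Gamma\Omega_{\rho_0})=0$.

Let $\tau_0=\Lambda(\rho_0^{\otimes t})$. By (1), $\operatorname{tr}(\Gamma\tau_0)\le4\epsilon$. Since $\rho_P\le2\rho_0$ and $\Lambda$ is positive, $\Lambda(\rho_P^{\otimes t})\le2^t\tau_0$. Applying (1) again,
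$$\frac q{4L^3}\le2^{t+1}\operatorname{tr}(M_P\tau_0)+4\epsilon\qquad\text{for every }P.$$
Average over the $\kappa_k\ge4^k$ choices of $P$. Using (16) and $t\ge2k$,
$$\frac q{4L^3}\le8\cdot2^{t-2k}\epsilon+4\epsilon\le12\cdot2^{t-2k}\epsilon.$$
Therefore $\epsilon\gtrsim2^{2k-t}q\gtrsim\min\{2^{k-m},2^{2k-t}\}$. ∎

### 4.2 The Critical Point

The truncation makes the constant in Theorem 5 very small. At the critical point, it can be avoided.

**Proposition 1.** *For all $n\ge4$, we have $\epsilon^\star_{\rm TD}(n,n,n,2n)\ge1/40$.*

*Proof.* Take $k=m=n$ and $t=2n$, and let $\mathcal C$ contain all nonzero doubly even vectors. By (14), $q\ge\frac14-2^{-n-1}-4^{-n}>0.214$. Let $\Gamma$ project onto the range of $D$. By Lemma 6 and Cauchy–Schwarz,
$$\operatorname{tr}(\Gamma\Omega_{\rho_P})\ge\frac{q^2}{q+q^2}>0.176,\qquad\operatorname{tr}(\Gamma\Omega_{\rho_0})=0.$$
Let $\Lambda$ have trace-distance error $\epsilon$, and put $M=\Lambda^\dagger(\Gamma)$. Then $0\le M\le I$ and $\overline{\mathrm{tr}}\,M\le\epsilon$. By (2), Cauchy–Schwarz and $2^t/\kappa_n\le0.502$,
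$$0.176-\epsilon\le\mathbb E_P\operatorname{tr}(M\rho_P^{\otimes t})=\overline{\mathrm{tr}}\big(M\cdot2^tS/\kappa_n\big)\le\epsilon+\sqrt{0.502\,\epsilon}.$$
This fails when $\epsilon\le1/40$. ∎

**Remark 1.** Appendix B of [BCM26] also rules out exact purifications twirled only by an Abelian symmetry group. For $\mathbb Z_2^n$, that obstruction is robust throughout the range $2\le t\le n-2$. Here the target is the standard purification followed by a random $\mathsf Z^g$ on $B$.

Measure each copy in the Bell basis. For the input $I/2^n$, all $t$ outcomes agree. For the input $(I+\mathsf Z^a)/2^n$ with $a\ne0$, they agree with probability $2^{1-t}\le1/2$. Yet the computation behind (2) shows that the $t$-copy inputs, averaged over $a$, are at trace distance at most $\frac12\sqrt{(2^t-1)/(2^n-1)}\le\frac14$. So every channel has trace-distance error at least $1/8$ for that task.

## A Deferred Proofs

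*Proof of Lemma 1.* Up to sign, a fixed non-identity Pauli stabilizes a random $N$-qubit stabilizer state with probability $(2^N-1)/(4^N-1)=1/(2^N+1)$. If the marginal has rank $2^{\ell-j}$, exactly $2^j-1$ such Paulis are supported on the first $\ell$ qubits. Hence
$$\sum_j\pi_j(2^j-1)=\frac{4^\ell-1}{2^{\ell+m}+1}\le2^{\ell-m}.$$
For $\ell<m$, this gives $\pi_0\ge1/2$. For $\ell=m$, the states with full-rank marginal correspond to the Clifford unitaries modulo phase. The standard counts of Clifford unitaries and of stabilizer states give
$$\pi_0=\frac{2^{m^2+2m}\prod_{i=1}^m(4^i-1)}{2^{2m}\prod_{i=1}^{2m}(2^i+1)}=\frac{\prod_{i=1}^m(1-4^{-i})}{\prod_{i=1}^{2m}(1+2^{-i})}\ge\prod_{i\ge1}(1-2^{-i})>\frac14.\qquad∎$$

*Proof of Lemma 5.* Fix $\ell\le m$. Let $\bar\rho_j=\mathbb E\,\rho^{\otimes t}$, with $\rho$ uniform over the $\ell$-qubit mixed stabilizer states of rank $2^{\ell-j}$.

A uniform code of dimension $2^{\ell-i-1}$ is a uniform stabilizer subcode of a uniform code of dimension $2^{\ell-i}$. Apply (2) with $k=\ell-i$ inside the larger code. By Cauchy–Schwarz and convexity, $\|\bar\rho_{i+1}-\bar\rho_i\|_1\le2^{t/2-\ell+i}$. Summing over $i<j$ and using Lemma 1,
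$$\sum_j\pi_j\|\bar\rho_j-\bar\rho_0\|_1\le2^{t/2-\ell}\sum_j\pi_j(2^j-1)\le2^{t/2-m}.$$
By (3),
$$\omega_{\ell+m}-\tau_\ell=\pi_0(\Omega_\ell-\tau_\ell)+\sum_{j\ge1}\pi_j\,\mathbb E_\rho\big[\Omega_\rho-\Lambda(\rho^{\otimes t})\big]+\sum_{j\ge1}\pi_j\,\Lambda(\bar\rho_j-\bar\rho_0).$$
Put $\varepsilon_\ell=\|\Omega_\ell-\tau_\ell\|_1$ and $x=\eta+2^{t/2-m}$. By covariance, the $j$-th expectation has trace norm at most $\varepsilon_{\ell-j}$. Thus
$$\pi_0\,\varepsilon_\ell\le x+(1-\pi_0)\max_{k<\ell}\varepsilon_k,$$
where the last term is absent for $\ell=0$.

For $\ell\le m-2$, Lemma 1 gives $\pi_0\ge3/4$, and induction yields $\varepsilon_\ell\le2x$. For $\ell=m-1$, we have $\pi_0\ge1/2$, so $\varepsilon_\ell\le4x$. For $\ell=m$, we have $\pi_0\ge1/4$, so $\varepsilon_\ell\le16x$. ∎
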